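# WEAK EPI-CONVERGENCE AND THE CONVERGENCE OF LEVEL SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be a separable Banach space. Beer, Rockafellar, and Wets characterized both norm and Mosco epi-convergence on $X$ by the convergence of level sets at suitably perturbed heights. We ask whether the same is true of sequential epi-convergence in the weak topology, for weakly lower semicontinuous functions with values in $(-\infty,\infty]$. The answer is yes if $X$ is an $\aleph_0$-space in its weak topology, as $L_1[0,1]$ is. It is no in $C[0,1]$, even for convex functions. If $X$ does not contain $\ell_1$, it is yes exactly when $X^*$ is separable. Assuming that every uncountable coanalytic set has a perfect subset, the $\aleph_0$ condition is necessary as well as sufficient. Conversely, its necessity for all separable $X$ implies this set-theoretic assumption.

## 1. Introduction

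Let $X$ be a real Banach space, and write $x_n\rightharpoonup x$ for weak convergence. All functions below take values in $(-\infty,\infty]$. A sequence $\langle f_n\rangle$ is *weakly epi-convergent* to $f$, written $f=\text{we-lim}\,f_n$, if at each $x\in X$:

(E1) $f(x)\le\liminf f_n(x_n)$ whenever $x_n\rightharpoonup x$;

(E2) $f(x)=\lim f_n(x_n)$ for some sequence $x_n\rightharpoonup x$.

This is the sequential weak $\Gamma$-convergence of the calculus of variations [DM]. For sets $A_n\subset X$, let $\text{w-Li}\,A_n$ consist of the weak limits of sequences with $x_n\in A_n$ eventually, and let $\text{w-Ls}\,A_n$ consist of the weak limits of sequences $x_k\in A_{n_k}$ with $n_1<n_2<\cdots$. If both equal $A$, we write $A=\text{w-lim}\,A_n$. Put $\operatorname{lev}(f,\alpha)=\{x:f(x)\le\alpha\}$.

Beer, Rockafellar, and Wets [BRW] proved that on a separable metrizable space, lower semicontinuous functions $f_n$ epi-converge to $f$ exactly when each $\operatorname{lev}(f,\alpha)$ is a limit of sets $\operatorname{lev}(f_n,\alpha_n)$ with $\alpha_n\to\alpha$. On a separable Banach space they proved the same for Mosco convergence, which combines the norm and weak topologies. What happens for the weak topology alone?

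Say that $X$ has the *level set property* if, whenever $f,f_1,f_2,\dots$ are weakly lower semicontinuous, $f=\text{we-lim}\,f_n$, and $\alpha\in\mathbb R$, there are reals $\alpha_n\to\alpha$ with
$$\operatorname{lev}(f,\alpha)=\text{w-lim}\,\operatorname{lev}(f_n,\alpha_n).\tag{1.1}$$
At $\alpha=\min f$, this asks for one sequence of tolerances within which all minimizers of $f$ can be recovered. For equi-coercive sequences on a space with separable dual, weak epi-convergence reduces to epi-convergence for a metric [DM, Chapter 8], and [BRW] applies. We know of no treatment of the general question.

The answer depends on the geometry of $X$. Our main result shows that the property holds when the weak topology is an $\aleph_0$-space in Michael's sense, and that it fails in every separable space containing either of two kinds of dyadic tree. These alternatives cover all separable spaces under the hypothesis

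(P) *every uncountable coanalytic subset of a Polish space contains a Cantor set.*

Hypothesis (P) follows from the existence of a measurable cardinal and fails in the constructible universe [Ka]. In §4 we show that the resulting characterization is equivalent to (P). In §5 we settle, in ZFC, the separable spaces not containing $\ell_1$ and the separable $C(K)$ and $L_1$ spaces.

## 2. Some background material

We write $B_X$ for the closed unit ball. Call $X$ *weakly $\aleph_0$* if there is a countable family $\mathcal N$ of subsets of $X$ with this property: whenever $x_n\rightharpoonup x$ and $U$ is a weak neighborhood of $x$, some $N\in\mathcal N$ lies in $U$ and contains $x$ and all but finitely many $x_n$. This agrees with Michael's definition [Mc] by [G]. The property passes to subspaces, and holds when $X^*$ is separable [Mc]. See [GKKM] for more information.

A separable $X$ is weakly $\aleph_0$ as soon as some countable family $\mathcal M$ satisfies the following:

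(N) for each weakly null $\langle y_n\rangle$ and each $x^*\in X^*$, some $M\in\mathcal M$ contains $y_n$ eventually and has $|x^*|\le1$ on $M$.

Indeed, add $0$ to each $M$, close $\mathcal M$ under finite intersections, and take the sets $d+M+k^{-1}B_X$ with $k\ge 1$ and $d$ in a countable dense set.

Part of the argument of [BRW] works in any Banach space. If (E1) holds and $\alpha_n\to\alpha$, then
$$\text{w-Ls}\,\operatorname{lev}(f_n,\alpha_n)\subset\operatorname{lev}(f,\alpha),\tag{2.1}$$
as one sees by filling the gaps of a convergent subsequence with its limit. Conversely, suppose that (1.1) can be achieved for every $\alpha$. Then $x_n\rightharpoonup x$ and $\liminf f_n(x_n)<\alpha<f(x)$ is impossible, which gives (E1). Condition (E2) follows by taking $\alpha=f(x)$, or a constant sequence if $f(x)=\infty$. Thus the level set property says precisely that level sets characterize weak epi-convergence.

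The remaining inclusion is obtained in [BRW] by recovering a countable dense subset of $\operatorname{lev}(f,\alpha)$. Here that is insufficient, since weak lower limits need not be norm closed. For an orthonormal sequence $e_0,e_1,\dots$ and $A_n=\{k^{-1}e_0+ke_n:k\ge1\}$, we have $\text{w-Li}\,A_n=\{k^{-1}e_0:k\ge1\}$.

Let $T$ be the set of finite binary strings, $T_l$ the set of those of length $|s|=l$, and $\Delta$ the Cantor space of infinite binary strings. We write $s\subset t$ if $s$ is an initial segment of $t$, equality allowed, and $b|l$ for the initial segment of length $l$. Chains and antichains refer to this order. Write $s<t$ if $r0\subset s$ and $r1\subset t$ for some $r$. Every infinite antichain contains one that is *increasing* ($s_1<s_2<\cdots$) or *decreasing* ($s_1>s_2>\cdots$).

For $i\in\{0,1\}$, an *$i$-chain* is an infinite sequence with $s_ki\subset s_{k+1}$ for all $k$. An *embedding* is a map $\theta:T\to T$ with $\theta(s)i\subset\theta(si)$ for all $s,i$. It is *strong* if $|\theta(s)|$ depends only on $|s|$. Embeddings preserve chains, $i$-chains, and the relation $<$.

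A *tree in $X$* is a bounded family $\langle e_s\rangle_{s\in T}$. An infinite set $S\subset T$ is *null* if $\langle e_s\rangle_{s\in S}$ is weakly null. This holds if and only if each infinite subset of $S$ contains a null set. The tree is

- *chain-null* if every infinite chain is null and no infinite antichain is null;
- *antichain-null* if every infinite antichain is null and no infinite chain is null.

For example, the characteristic functions of the cylinders form an antichain-null tree in $C(\Delta)$.

We use three known theorems.

(a) (Feng [F]) Assume (P). Let $Z$ be a coanalytic subset of a Polish space, and let $G$ be a relatively open, symmetric, irreflexive subset of $Z\times Z$. Then either $Z$ is a countable union of sets containing no $G$-related pair, or $Z$ contains a Cantor set in which all distinct points are $G$-related. (The statement for sets of reals transfers to Polish spaces, each of which is a continuous injective image of a closed set of irrationals.)

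(b) (Milliken [Mi]) If $\mathcal A$ is an analytic set of strong embeddings, there is a strong embedding $\theta$ such that $\theta\circ\eta\in\mathcal A$ either for all strong embeddings $\eta$ or for none.

(c) (Dodos [D, Theorem 3], applied to the identity) If $X$ is separable, does not contain $\ell_1$, and has nonseparable dual, then $X$ contains a tree whose infinite antichains are null and whose branches converge weak* to points of $X^{**}\setminus X$. Such a tree is antichain-null.

## 3. The main result

**Theorem 3.1.** *Let $X$ be a separable Banach space.*

1. *If $X$ is weakly $\aleph_0$, then $X$ has the level set property.*
2. *If $X$ contains a chain-null or an antichain-null tree, then $X$ fails the level set property. In the antichain-null case it fails for proper convex functions whose domains lie in one ball.*
3. *Assume* (P). *If $X$ is not weakly $\aleph_0$, then $X$ contains a chain-null or an antichain-null tree.*

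*Hence, under* (P), *$X$ has the level set property if and only if it is weakly $\aleph_0$, if and only if it contains neither kind of tree.*

We prove (1) in a stronger form needed in §4. For a family $\mathcal N$ of sets and a sequence $y=\langle y_n\rangle$, let $\mathcal N(y)$ consist of those $N\in\mathcal N$ that contain $y_n$ eventually. A seminorm is *completely continuous* if it tends to zero along every weakly null sequence.

**Lemma 3.2.** *Let $X$ be separable and let $\mathcal N$ be a countable family of subsets of $X$. Suppose that each weakly null sequence $y$ admits a countable set $\mathcal P(y)$ of completely continuous seminorms such that a sequence $z$ is weakly null whenever $\mathcal N(y)\subset\mathcal N(z)$ and $p(z_n)\to0$ for all $p\in\mathcal P(y)$. Then $X$ has the level set property.*

*Proof.* Let $f=\text{we-lim}\,f_n$ and $A=\operatorname{lev}(f,\alpha)$. By (2.1) we may assume $A\ne\varnothing$. For each $x\in A$ fix a weakly null $y^x$ with $f_n(x+y^x_n)\to f(x)$. The pairs $(x,\mathcal N(y^x))$ lie in the separable metrizable space $X\times\{0,1\}^{\mathcal N}$. Choose a countable $D\subset A$ whose pairs are dense among them. Countably many null sequences are eventually dominated by a single one, so there are $\alpha_n\to\alpha$ such that, for each $u\in D$, eventually $f_n(u+y_n^u)\le\alpha_n$.

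Fix $x\in A$, and list $\mathcal N(y^x)=\{N_1,N_2,\dots\}$ and $\mathcal P(y^x)=\{p_1,p_2,\dots\}$. Choose $u_j\in D$ with $\|u_j-x\|<1/j$ and $N_1,\dots,N_j\in\mathcal N(y^{u_j})$. Then choose $n_1<n_2<\cdots$ so that for $n\ge n_j$ and $i\le j$,
$$y_n^{u_j}\in N_i,\qquad p_i(y_n^{u_j})\le1/j,\qquad f_n(u_j+y_n^{u_j})\le\alpha_n.$$
For $n_j\le n<n_{j+1}$ put $z_n=y_n^{u_j}$ and $x_n=u_j+z_n$. By hypothesis $z$ is weakly null. Hence $x_n\rightharpoonup x$, and $x\in\text{w-Li}\,\operatorname{lev}(f_n,\alpha_n)$. Now use (2.1). $\square$

*Proof of Theorem 3.1(1).* Apply Lemma 3.2 to the family in the definition of a weakly $\aleph_0$ space, with $\mathcal P(y)=\varnothing$. $\square$

*Proof of Theorem 3.1(2).* Let $\varphi_1,\varphi_2,\ldots\in X^*$ separate the points of $X$. There is a null set above every node, so we can recursively choose an embedding $\theta$ with $|\varphi_j(e_{\theta(s)})|\le2^{-|s|}$ for $j\le|s|$. The tree $\langle e_{\theta(s)}\rangle$ is of the same kind as $\langle e_s\rangle$. We may therefore assume that $\varphi_j(e_s)\to0$ as $|s|\to\infty$, for each $j$. Since some infinite sets are not null, $X$ is infinite dimensional. We shall use this observation:

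$(*)$ If the points $a_n$ lie in a norm compact set, $\varphi_j(w_n)\to0$ for each $j$, and $a_n+w_n\rightharpoonup x$, then $a_n\to x$ in norm and $w_n\rightharpoonup0$.

It holds because every norm cluster point of $\langle a_n\rangle$ agrees with $x$ on all the $\varphi_j$.

Identify a two-dimensional subspace of $X$ with the Euclidean plane, and let $a$ be a homeomorphism of $\Delta$ onto a subset $\Gamma$ of its unit circle. For $s\in T$ put $a(s)=a(s000\ldots)$. Let $c(s)=1/k$ if $s$ ends in $1$ and contains exactly $k$ ones, and let $c(s)=0$ otherwise. Then $c(b|l)\to0$ for every $b\in\Delta$, but at no common rate. Indeed, given $\beta_l\to0$, choose $l_1<l_2<\cdots$ with $\beta_{l_k}\le1/(2k)$, and let $b$ have its ones in the $l_k$th places. Then
$$\beta_{l_k}\le\tfrac12c(b|l_k)=\tfrac1{2k}\quad\text{for all }k.\tag{3.1}$$

*The chain-null case.* Let $f$ be $0$ on $\Gamma$ and $\infty$ elsewhere. With $\min\varnothing=\infty$, put
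$$f_n(x)=\min\{c(s):s\in T_n,\ x=a(s)+e_s\}.$$
These functions are weakly lower semicontinuous. Condition (E1) follows from $(*)$ and $f_n\ge 0$. The sequence $a(b|n)+e_{b|n}$ gives (E2) at $a(b)$, and off $\Gamma$ condition (E2) follows from (E1). So $f=\text{we-lim}\,f_n$.

Let $\alpha_n\to0$, and take $b$ as in (3.1) with $\beta_l=\alpha_l$. Suppose $a(b)\in\text{w-Li}\,\operatorname{lev}(f_n,\alpha_n)$. By $(*)$ there are $s_n\in T_n$, for large $n$, with
$$c(s_n)\le\alpha_n,\qquad a(s_n)\to a(b),\qquad e_{s_n}\rightharpoonup0.$$
Each initial segment of $b$ is eventually an initial segment of $s_n$, whereas $s_{l_k}\not\subset b$ by (3.1). Some subsequence of $\langle s_{l_k}\rangle$ is therefore an antichain. This antichain is null, a contradiction.

*The antichain-null case.* Let $V$ be the set of finite sequences $v=(r_0,\dots,r_j)$ in $T$ with $\varnothing=r_0\subsetneq r_1\subsetneq\dots\subsetneq r_j$. Fix an injection $m:T\to\mathbb N$ and put $\pi(v)=0^{m(r_1)}1\cdots0^{m(r_j)}1$. Then $\pi(v)\subset\pi(v')$ exactly when $v$ is an initial segment of $v'$.

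List the members of $V$ with $j\ge1$, without repetition, as $v_1,v_2,\dots$. Let $p_n\subsetneq q_n$ be the last two entries of $v_n$, and put $l(n)=|q_n|$ and $z_n=e_{\pi(v_n)}$. The map $n\mapsto l(n)$ is finite-to-one, and $\varphi_j(z_n)\to0$ for each $j$. For $s\in T_{l(n)}$ let
$$\chi_n(s)=\begin{cases}1&\text{if }p_n\subset s\text{ and }s\ne q_n,\\0&\text{otherwise.}\end{cases}$$
With $\mu$ ranging over the probability measures on $T_{l(n)}$, define
$$f_n(x)=\min\Big\{\sum_s\mu(s)c(s):\ x=\sum_s\mu(s)\big(a(s)+\chi_n(s)z_n\big)\Big\}.$$
The epigraph of $f_n$ is a polytope plus a vertical ray, so $f_n$ is proper, convex, and weakly lower semicontinuous. The domains are uniformly bounded. Let $f$ be $0$ on the compact set $\operatorname{conv}\Gamma$ and $\infty$ elsewhere.

Again (E1) follows from $(*)$. For $b\in\Delta$, we have $\chi_n(b|l(n))=1$ exactly when $p_n\subset b$ and $q_n\not\subset b$. No such $v_n$ is a proper initial segment of another, so the corresponding nodes $\pi(v_n)$ form an antichain. Consequently
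$$a(b|l(n))+\chi_n(b|l(n))z_n\rightharpoonup a(b),$$
and the value of $f_n$ at the point on the left is at most $c(b|l(n))\to0$. Finite convex combinations of these sequences give (E2) throughout $\operatorname{conv}\Gamma$. Thus $f=\text{we-lim}\,f_n$.

Let $\alpha_n\to0$, and take $b$ as in (3.1) with $\beta_l=\max\{\alpha_n:l(n)=l\}$. Suppose $a(b)\in\text{w-Li}\,\operatorname{lev}(f_n,\alpha_n)$. By $(*)$ there are probability measures $\mu_n$ on $T_{l(n)}$, for large $n$, such that
$$\sum\mu_n(s)c(s)\le\alpha_n,\qquad\sum\mu_n(s)a(s)\to a(b),\qquad t_nz_n\rightharpoonup0,$$
where $t_n=\sum\mu_n(s)\chi_n(s)$. By (3.1),
$$\mu_n(b|l_k)\le\tfrac12\quad\text{whenever }l(n)=l_k.\tag{3.2}$$
In the Euclidean plane,
$$\sum\mu_n(s)|a(s)-a(b)|^2=2-2\,a(b)\cdot\sum\mu_n(s)a(s)\to0.$$
Since $a$ is a homeomorphism, it follows that
$$\mu_n\{s:r\subset s\}\to1\quad\text{for each finite }r\subset b.\tag{3.3}$$

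Suppose that $v\in V$ ends in some $r\subset b$. For large $k$, let $v_n$ be $v$ followed by $b|l_k$. Then $n\to\infty$ with $k$, so (3.2) and (3.3) give
$$t_n=\mu_n\{s:r\subset s\}-\mu_n(b|l_k)\ge\tfrac14$$
when $k$ is large enough. This $v_n$ again ends in an initial segment of $b$. Iterating from $v=(\varnothing)$, we obtain an infinite chain of nodes $\pi(v_n)$ along which $t_n\ge1/4$. As $t_nz_n\rightharpoonup0$, this chain is null, a contradiction. $\square$

Part (3) requires two lemmas. The first adapts the use of open graphs to produce Lusin gaps [T], which was applied to weak compactness in [APR]. The role of $0$-chains and $1$-chains comes from [AT].

**Lemma 3.3.** *Assume* (P). *If $X$ is separable and not weakly $\aleph_0$, then $X$ contains a tree in which every $0$-chain is null and no $1$-chain is null.*

*Proof.* Give $kB_{X^*}$ the weak* topology and $B_X$ the norm topology. Let $Z_k$ be the set of $(x^*,y)\in kB_{X^*}\times B_X^{\mathbb N}$ such that $y$ is weakly null and $|x^*(y_n)|\le1$ for all $n$. Weak nullity is a Borel condition universally quantified over $B_{X^*}$, so $Z_k$ is coanalytic. Write its points as $q=(x_q^*,y^q)$. Relate $p$ and $q$ if $|x_p^*(y_n^q)|>2$ or $|x_q^*(y_n^p)|>2$ for some $n$. This relation is open, symmetric, and irreflexive.

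Suppose that each $Z_k$ is a countable union of sets $H$ containing no related pair. Put $M_H=\{y_n^q:q\in H,\ n\ge1\}$, so that $|x_p^*|\le2$ on $M_H$ for all $p\in H$. Let $y$ be weakly null and bounded by an integer $m$, and let $x^*\in X^*$. The functional $2mx^*$, paired with a suitable tail of $y/m$, belongs to some $H$. Then $mM_H$ contains $y_n$ eventually, and $|x^*|\le1$ on it. This gives (N), contrary to hypothesis.

By (a), some $Z_k$ therefore contains a Cantor set $Q$ of pairwise related points. We construct vectors $e_s$ and nonempty clopen sets $Q_s\subset Q$, starting with $Q_\varnothing=Q$. Given $Q_s$, continuity provides a nonempty open $W\subset Q_s$ such that $|x_p^*(y_n^q)|<2$ for all $p,q\in W$ and $n\le|s|$. Two distinct points $p,q\in W$, suitably ordered, satisfy $|x_p^*(y^q_{n_s})|>2$ for some $n_s>|s|$. Put $e_s=y^q_{n_s}$. Choose clopen neighborhoods $Q_{s0}$ of $q$ and $Q_{s1}$ of $p$ inside $Q_s$ so that
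$$\|y^u_{n_s}-e_s\|\le2^{-|s|}\ \ (u\in Q_{s0}),\qquad|x_u^*(e_s)|>2\ \ (u\in Q_{s1}).$$

For an $i$-chain $\langle s_j\rangle$, compactness gives a point $u\in\bigcap_jQ_{s_ji}$. If $i=0$, then $e_{s_j}\rightharpoonup0$ because $y^u$ is weakly null. If $i=1$, then $|x_u^*(e_{s_j})|>2$ for all $j$. $\square$

The second lemma is a variant of a partition theorem in [ADK]. We need a version that preserves $i$-chains.

**Lemma 3.4.** *For every tree $\langle e_s\rangle$ in a separable Banach space there is an embedding $\theta$ such that, in $\langle e_{\theta(s)}\rangle$, either all increasing antichains are null or none is. The same holds for decreasing antichains.*

*Proof.* The set of strong embeddings $\eta$ for which $\{\eta((10)^k0):k\ge0\}$ is not null is analytic. Let $\theta_0$ be given by (b). Choose an embedding $\lambda$ with $\lambda(\varnothing)=\varnothing$ and $\lambda(si)=\lambda(s)i0\cdots0$, padded so that all the lengths $|\lambda(s)|$ are distinct. If $s,t$ are incomparable and $|\lambda(t)|>|\lambda(s)|$, then the digit of $\lambda(t)$ following its first $|\lambda(s)|$ digits is $0$.

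Consider the image under $\lambda$ of an increasing antichain. By compactness it has a subsequence $t_0<t_1<\cdots$ converging to some $b\in\Delta$. Let $m_k$ be the longest common initial segment of $t_k$ and $b$. Then $m_k0\subset t_k$ and $m_k1\subset b$, and after thinning, $|t_k|<|m_{k+1}|$. Let $b_k$ be the initial segment of $b$ of length $|t_k|$. The property of $\lambda$, applied to $t_k$ and $t_{k+1}$, gives $b_k0\subset m_{k+1}$. Hence the assignments
$$\eta((10)^k)=m_k,\qquad\eta((10)^k0)=t_k,\qquad\eta((10)^k1)=b_k$$
extend to a strong embedding $\eta$.

Take $\theta=\theta_0\circ\lambda$. In the tree $\langle e_{\theta(s)}\rangle$, either every increasing antichain contains a null set, or every one contains an infinite set that is not null. In the first case all are null, and in the second none is. Interchanging $0$ and $1$ handles decreasing antichains. $\square$

*Proof of Theorem 3.1(3).* Apply Lemma 3.3, and then Lemma 3.4 twice. We obtain a tree $\langle e_s\rangle$ in which the $0$-chains are null, the $1$-chains are not, and for each of the two kinds of monotone antichain either all are null or none is. Define
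$$\kappa_i(s_1s_2\cdots s_l)=i\,s_1\,i\,s_2\cdots i\,s_l.$$
This map sends infinite chains to $i$-chains and preserves $<$.

If both kinds of antichain are null, then $\langle e_{\kappa_1(s)}\rangle$ is antichain-null. If neither kind is null, then $\langle e_{\kappa_0(s)}\rangle$ is chain-null. If exactly one kind is null, consider
$$e'_s=e_{\kappa_0(s)}+e_{\kappa_0(\bar s)},$$
where $\bar s$ is $s$ with $0$ and $1$ interchanged. Along an infinite chain both summands are weakly null. Along a monotone antichain exactly one of them is, because $s\mapsto\bar s$ reverses $<$. So $\langle e'_s\rangle$ is chain-null. $\square$

## 4. The role of the perfect set property

Hypothesis (P) cannot be dropped, or even weakened.

**Theorem 4.1.** *Hypothesis* (P) *holds if and only if every separable Banach space with the level set property is weakly $\aleph_0$.*

The proof encodes a coanalytic set in an unconditional basis, an idea found in [APR, §7]. We need to control all weakly null sequences, not only subsequences of the basis, and for this we use an implicit norm in the manner of [FJ].

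*Proof.* One direction is contained in Theorem 3.1. Suppose that (P) fails. Then there is an uncountable coanalytic $E\subset\Delta$ all of whose compact subsets are countable. We construct a separable space with the level set property that is not weakly $\aleph_0$.

*The space.* Let $R\subset\Delta\times\mathbb N^{\mathbb N}$ be a closed set with projection $\Delta\setminus E$. For $n_1<\dots<n_k$, let $R(n_1,\dots,n_k)$ be the closure of
$$\{b:(b,w)\in R\text{ for some }w\text{ with }w(i)\le n_i\text{ for all }i\le k\}.$$
For every infinite sequence $n_1<n_2<\cdots$,
$$\bigcap_kR(n_1,\dots,n_k)\subset\Delta\setminus E.\tag{4.1}$$
Indeed, if $b^k\to b$ and $(b^k,w^k)\in R$ with $w^k(i)\le n_i$ for $i\le k$, then $\langle w^k\rangle$ has a convergent subsequence, and $R$ is closed.

For $m<n\le\infty$ put $F(b,m,n)=\{s\in T:b|m\subset s,\ |s|<n\}$. Call $(F_1,\dots,F_k)$ *admissible* if $F_i=F(b,n_i,n_{i+1})$ for some $n_1<\dots<n_k<n_{k+1}=\infty$ and some $b\in R(n_1,\dots,n_k)$. These sets are pairwise disjoint. For finitely supported $x:T\to\mathbb R$, write $Fx=1_F\cdot x$ and $p_b(x)=\sum_{s\subset b}|x(s)|$. There is a norm satisfying
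$$\|x\|=\max\Big\{\sup_{b\in\Delta}p_b(x),\ \tfrac12\sup_{\text{admissible}}\sum_i\|F_ix\|\Big\}.\tag{4.2}$$
To obtain it, iterate the right side starting from $\sup_bp_b$; the iterates increase and are bounded by the $\ell_1$ norm. Let $X$ be the completion. The unit vectors $e_s$ form a normalized $1$-unconditional basis. Each $p_b$ is completely continuous by the Schur property of $\ell_1$.

For a bounded sequence $y$ in $X$, put
$$h_y(b)=\inf_m\limsup_n\|F(b,m,\infty)y_n\|.$$
This is an infimum of locally constant functions of $b$, so it is upper semicontinuous.

*Claim. A bounded sequence $y$ is weakly null if and only if $p_b(y_n)\to0$ for all $b\in\Delta$ and $h_y(b)=0$ for all $b\notin E$.*

Let $y$ be weakly null. Only the second condition needs proof. Suppose $(b,w)\in R$ and $h_y(b)>\varepsilon>0$. Recursively choose increasing sequences $n_i\ge w(i)$ and $j_i$ such that $\|F_iy_{j_i}\|>\varepsilon$, where $F_i=F(b,n_i,n_{i+1})$. By (4.2), $\sum_i\|F_ix\|\le2\|x\|$ for all $x$. Thus $x\mapsto\langle F_ix\rangle$ is a bounded operator into an $\ell_1$-sum of finite-dimensional spaces. That sum has the Schur property, so $\|F_iy_{j_i}\|\to0$, a contradiction.

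Conversely, suppose that both conditions hold. In particular $y_n\to0$ coordinatewise. Put $L(\varphi)=\limsup|\varphi(y_n)|$ for $\varphi\in X^*$, and let $\sigma=\sup_{B_{X^*}}L<\infty$. Let $K_0$ be the weak* compact set of functionals supported on a branch with coefficients in $[-1,1]$. Then $L=0$ on $K_0$. Let $K_1$ be the weak* closure of the set of functionals $\frac12\sum_iu_i$, where $u_i\in B_{X^*}$ is supported on $F_i$ and $(F_1,\dots,F_k)$ is admissible. By (4.2), $K_0\cup K_1$ is a $1$-norming subset of $B_{X^*}$.

We show that $L\le\sigma/2$ on $K_1$. Let $\varphi$ be the weak* limit of functionals $\frac12\sum_iu_i^j$ with data $b^j$ and $n_i^j$. Beyond the last set of the $j$th family, put $n_i^j=\infty$ and $u_i^j=0$. Passing to a subsequence, assume that $b^j\to b$, $n_i^j\to n_i\le\infty$, and $u_i^j\to u_i$ weak* for each $i$. There are three cases.

- If every $n_i$ is finite, then $b\notin E$ by (4.1). For each $k$, $\varphi$ is supported on the union of $F(b,n_k,\infty)$ and the finite set $\{s:|s|<n_k\}$. So $L(\varphi)\le h_y(b)=0$.
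- If $n_k<\infty=n_{k+1}$, then $\varphi(e_s)=\frac12u_k(e_s)$ whenever $|s|\ge n_k$. So $L(\varphi)=\frac12L(u_k)\le\sigma/2$.
- If $n_1=\infty$, then $\varphi=0$.

By the Hahn–Banach and Riesz theorems, each member of $B_{X^*}$ is represented by a signed measure on $K_0\cup K_1$ of total variation at most $1$. Fatou's lemma for bounded functions now gives $\sigma\le\sigma/2$. Hence $\sigma=0$, proving the claim.

*$X$ has the level set property.* Let $\mathcal N$ consist of the countably many sets $\{x:\|F(b,m,\infty)x\|\le q\}$, with $b\in\Delta$, $m\ge0$, and $q>0$ rational. Let $y$ be weakly null. By the claim, each $\{h_y\ge1/k\}$ is a compact subset of $E$, so $E_y=\{h_y>0\}$ is countable. Let $\mathcal P(y)$ consist of the $p_b$ with $b\in E_y$ and the seminorms $x\mapsto|x(s)|$ with $s\in T$.

Suppose that $\mathcal N(y)\subset\mathcal N(z)$ and that $p(z_n)\to0$ for all $p\in\mathcal P(y)$. Then $z$ is bounded and $h_z\le h_y$. Since $z_n\to0$ coordinatewise, we have $\limsup p_b(z_n)\le h_z(b)=0$ for $b\notin E_y$. For $b\in E_y$, we have $p_b(z_n)\to0$ by assumption. The claim shows that $z$ is weakly null, so Lemma 3.2 applies.

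*$X$ is not weakly $\aleph_0$.* For $b\in E$, let $s(b,k)$ be the immediate successor of $b|k$ that does not lie on $b$. These nodes form an antichain converging to $b$, so $e_{s(b,k)}\rightharpoonup0$ by the claim. The functional $\psi_b(x)=\sum_{s\subset b}x(s)$ is continuous.

If a countable family witnessed that $X$ is weakly $\aleph_0$, then for each $b\in E$ it would have a member $N_b\subset\{|\psi_b|<1\}$ containing $e_{s(b,k)}$ for all $k\ge k_b$. As $E$ is uncountable, there are distinct $b,b'\in E$ with $N_b=N_{b'}$, $k_b=k_{b'}$, and $b|k_b=b'|k_b$. Then $s(b,k)\subset b'$ for some $k\ge k_b$. So $\psi_{b'}$ takes the value $1$ on $N_{b'}$, a contradiction. $\square$

## 5. The convex case and the classical spaces

No hypothesis beyond ZFC is used in this section. The *convex level set property* is the level set property restricted to proper lower semicontinuous convex functions.

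**Theorem 5.1.** *For a separable Banach space $X$ not containing $\ell_1$, the following are equivalent:*

1. *$X^*$ is separable;*
2. *$X$ has the level set property;*
3. *$X$ has the convex level set property.*

*Proof.* Theorem 3.1(1) gives (1)$\Rightarrow$(2), and (2)$\Rightarrow$(3) is immediate. If $X^*$ is nonseparable, then (c) supplies an antichain-null tree, and (3) fails by Theorem 3.1(2). $\square$

**Corollary 5.2.**

1. *For a compact metric space $K$, the level set property and the convex level set property of $C(K)$ are each equivalent to the countability of $K$.*
2. *Every space isomorphic to a closed subspace of $L_1[0,1]$ has the level set property. This includes the separable spaces $L_1(\mu)$ and the Sobolev spaces $W^{1,1}(\Omega)$ for open $\Omega\subset\mathbb R^d$.*

*Proof.* (1) If $K$ is countable, then $C(K)^*$ is separable. Otherwise $K$ maps continuously onto $[0,1]$. Then $C(K)$ contains a copy of $C[0,1]$, hence a copy of $C(\Delta)$, hence an antichain-null tree.

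(2) By Theorem 3.1(1), it suffices to know that $L_1[0,1]$ is weakly $\aleph_0$. This is known [SW], and can be checked directly. For positive integers $k,m$, and $h$ in a countable $L_1$-dense subset of $B_{L_\infty}$, put
$$M(k,m,h)=\Big\{x:\ \|(|x|-k)^+\|_1\le\tfrac1m,\ \Big|\int hx\Big|\le\tfrac1m\Big\}.$$
Let $y$ be weakly null, $g\in B_{L_\infty}$, and $m\ge1$. By uniform integrability, choose $k$ with $\|(|y_n|-k)^+\|_1\le1/m$ for all $n$. Then choose $h$ with $\|g-h\|_1\le1/(km)$. The set $M(k,m,h)$ contains $y_n$ eventually, and $|\int gx|\le4/m$ on it. As $m$ is arbitrary, (N) holds. $\square$

We have not determined which separable spaces containing $\ell_1$ have the convex level set property. Under (P), the only case left open is that of spaces containing a chain-null tree but no antichain-null tree.
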